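# Efficient Estimation of a Convex Function: The Exact Local Asymptotic Minimax Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex regression with random design and Gaussian errors, estimation of a convex density, and estimation of the logarithm of a log-concave density, in any dimension $d$. The loss is weighted integrated squared error on a compact interior set. We show that the minimax risk over a small neighborhood of $f_0$, multiplied by $n^{4/(d+4)}$, has the exact limit
$$\gamma_d\int w\,J^{-4/(d+4)}(\det\nabla^2f_0)^{2/(d+4)}$$
as $n\to\infty$ and then the neighborhood shrinks. Here $w$ is the weight, $J$ is the Fisher information per unit volume, and $\gamma_d$ is a universal constant defined by a Gaussian problem. No smoothness of $f_0$ is assumed. In each model one sequence of estimators attains the bound at every $f_0$. For $d\le3$ the maximum likelihood and least squares estimators do not: their local maximal risk exceeds the bound by at least a fixed factor whenever the bound is positive.

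AMS *subject classifications.* Primary 62G05, 62C20; secondary 62G07, 62G08.

*Key words and phrases.* Convex regression, log-concave density, local asymptotic minimax, efficiency, mutual information.

## 1 Introduction

Least squares estimation under a convexity restriction was introduced by Hildreth (1954), and its pointwise rate was found by Mammen (1991). Groeneboom, Jongbloed and Wellner (2001) derived the pointwise limit distributions, both in regression and for the maximum likelihood and least squares estimators of a convex density. Balabdaoui, Rufibach and Wellner (2009) did the same for log-concave densities.

Section 5 of Groeneboom, Jongbloed and Wellner (2001) also contains a local asymptotic minimax lower bound. It depends on the density through $(f_0^2f_0'')^{1/5}$, which is exactly the scale of their limit law. This suggests an efficiency theory like that of Hájek (1972), with a sharp bound and estimators attaining it. Is there such a theory, and is maximum likelihood efficient in it?

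The later optimality results for these models that we know of hold up to constant or logarithmic factors. Cai and Low (2015) treat estimation at a point. Guntuboyina and Sen (2015), the closest predecessor of this paper, prove a local minimax lower bound of order $n^{-4/5}$ for global squared error in univariate regression; Bellec (2018) gives an upper bound of that order. Multivariate rates are due to Han and Wellner (2016), Kim and Samworth (2016), Kur, Dagan and Rakhlin (2019) and Kur, Gao, Guntuboyina and Sen (2024). Wang (2026) shows that least squares over Lipschitz convex functions attains the minimax rate on interior sets if and only if $d\le3$. Exact constants are known for ellipsoids (Pinsker, 1980) and, in variational form, for Besov bodies (Donoho and Johnstone, 1998). Those results rely on a basis in which the constraint is simple, which is not available for convexity.

We answer both questions for integrated squared error on a compact set $K$ interior to the domain of $f_0$. In three models, and in every dimension, we prove that
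$$\lim_{\delta\downarrow0}\lim_{n\to\infty}n^{4/(d+4)}\inf_{T}\sup_{H(f,f_0)\le\delta}E_f\int_Kw(T-f)^2=\gamma_d\int_Kw\,\frac{(\det\nabla^2f_0)^{2/(d+4)}}{J_{f_0}^{4/(d+4)}}.\tag{1.1}$$
Here $H$ is Hellinger distance, and the inner limit may be read as either the upper or the lower limit. For a positive univariate convex density the integrand is $w(f_0^2f_0'')^{2/5}$, so the scale found in 2001 is the right one. A single sequence of estimators attains (1.1) at every $f_0$; in regression it uses the design density and the error variance. We deduce an analogue of Pinsker's theorem for bounded convex regression functions on a cube. For $d\le3$ we show that the local maximal risk of the maximum likelihood and least squares estimators is at least the right side of (1.1) with $\gamma_d$ replaced by a strictly larger constant.

Both the neighborhood and the integral in (1.1) are needed. Risks at a fixed function allow superefficiency (Brown, Low and Zhao, 1997). The pointwise version of (1.1) is infinite at a point of positive curvature, as one sees by applying the 2001 bound to nearby densities with a large second derivative at that point.

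We do not evaluate $\gamma_d$ or the size of the inefficiency numerically. Our efficient estimator establishes attainability and is not meant as a practical algorithm.

Several ingredients are borrowed. Reduction to a paraboloid by affine maps and covering arguments is familiar from work on affine surface area (Gruber, 1993; Ludwig and Reitzner, 1999). We pass between risk and mutual information by the identity of Guo, Shamai and Verdú (2005), and bound information by entropy as in Yang and Barron (1999). Our comparison of sampling models with white noise uses the ordering of channels of Körner and Marton (1977), in the spirit of the universality argument of Krzakala, Xu and Zdeborová (2016). That a nonsmooth estimator cannot be Bayes is a classical route to inadmissibility (Sacks, 1963). Here we need a gap of the same order as the risk.

The paper is arranged as follows. Section 2 defines the models and estimators. Section 3 solves the problem in white noise. Sections 4 and 5 give upper and lower bounds in the sampling models, and Section 6 combines them and constructs the efficient estimator. Section 7 treats maximum likelihood and least squares.

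## 2 Models and estimators

Throughout,
$$\alpha=\frac4{d+4},\qquad\beta=1-\alpha=\frac d{d+4},\qquad q(t)=\tfrac12|t|^2,\qquad Q=[-\tfrac12,\tfrac12]^d,\qquad Q_\eta=(1-\eta)Q.$$
We write $|E|$ for Lebesgue measure and $\|\cdot\|_E$ for the norm of $L_2(E)$, omitting the subscript when $E=Q$. All priors have finite support.

By Alexandrov's theorem a finite convex function $f$ has a second order Taylor expansion at almost every point. We denote its Hessian by $\nabla^2f$ and put
$$\kappa_f=(\det\nabla^2f)^{\alpha/2}.$$
This function is locally integrable, since the integral of $\det\nabla^2f$ over a compact set is at most the volume of its subgradient image.

### 2.1 Three models

Let $\Omega\subset\mathbb R^d$ be open and convex. We observe independent $Z_1,\dots,Z_n$ with law $P_f$, $f\in\Theta$, in one of the following models.

**(R)** $Z=(X,Y)$ with $Y=f(X)+\sigma\xi$. The variable $X$ has a known continuous positive density $p$ on $\Omega$, $\sigma>0$ is known, and $\xi$ is standard normal and independent of $X$. The set $\Theta$ consists of all real convex functions on $\Omega$, and $J_f=p/\sigma^2$.

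**(D)** $Z=X$ has density $f$. The set $\Theta$ consists of the convex densities on $\Omega$, and $J_f=1/f$. For $\Omega=(0,\infty)$ these are the convex decreasing densities.

**(L)** $Z=X$ has density $e^{-f}$ on $\Omega=\mathbb R^d$. The set $\Theta$ consists of the closed convex $f:\mathbb R^d\to(-\infty,\infty]$ with $\int e^{-f}=1$, and $J_f=e^{-f}$.

Let $K\subset\Omega$ be a finite union of non-overlapping closed cubes, and let $w\ge0$ be continuous on $K$. Let $\Theta_K$ be the set of $f\in\Theta$ that are finite near $K$ and, in (D), positive on $K$. For $f,f_0\in\Theta_K$ define
$$\Phi(f)=\int_Kw\,J_f^{-\alpha}\kappa_f,\qquad U(f_0,\delta)=\{f\in\Theta_K:H(P_f,P_{f_0})\le\delta\}.$$

Fix any sequence $L_n\in(0,\infty]$ tending to infinity. The normalized risk of an estimator $T$ is
$$R_n(T,f)=E_f\int_Kw\,\min\{n^\alpha(T-f)^2,\,L_n\}.$$
The choice $L_n=\infty$ gives the risk in (1.1). Allowing slowly growing $L_n$ shows that our lower bounds are not caused by rare, very large errors.

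**Lemma 2.1** *(i) For $\eta\in(0,1)$ there are $c,C>0$ with the following property. If $\varphi:\operatorname{int}Q\to(-\infty,\infty]$ is convex and $|\{|\varphi|>\lambda\}|\le c$, then on $Q_\eta$ the function $\varphi$ is bounded by $C\lambda$ and is $C\lambda$-Lipschitz. In particular this holds with $\lambda$ a fixed multiple of $\|\varphi\|$.*

*(ii) For $f_n,f\in\Theta$, weak convergence of $P_{f_n}$ to $P_f$ is equivalent to Hellinger convergence. It implies $f_n\to f$ locally uniformly in the interior of $\{f<\infty\}$.*

**Proof:** For small $c$ and $x\in Q_{\eta/2}$ there is a $y$ such that $|\varphi|\le\lambda$ at $x-y$, $x+y$ and $x+2y$. Hence $-3\lambda\le\varphi(x)\le\lambda$, and (i) follows by convexity. Thus sequences of convex functions bounded in measure are precompact for locally uniform convergence.

For (ii), suppose $P_{f_n}\to P_f$ weakly. In (R) and (D) the $f_n$ are locally bounded in measure, by tightness of $Y$ and by $\int f_n=1$ respectively. Every locally uniform limit point must equal $f$, and Scheffé's lemma gives Hellinger convergence. In (L) the densities converge almost everywhere by Proposition 2 of Cule and Samworth (2010), and we conclude by (i) and Scheffé's lemma. □

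### 2.2 Maximum likelihood and least squares

In each model, consider a measurable maximizer of the likelihood over $\Theta$. In (R) this is any least squares estimator. In (D) consider also a minimizer of $\frac12\int f^2-\mathbb P_nf$ over nonnegative convex functions, where $\mathbb P_n$ is the empirical measure. We write $\hat f_n$ for any of these *four classical estimators*.

Existence is proved by Groeneboom, Jongbloed and Wellner (2001) for (D) with $\Omega=(0,\infty)$, and by Cule, Samworth and Stewart (2010) for (L). For other $\Omega$ in (D), our statements apply whenever the estimators exist.

A *cap* of a convex function $\varphi$ is a continuous $V\ge0$, with compact support in the interior of the domain of $\varphi$, such that $\varphi+V$ is convex. We need only the following part of the characterization of the estimators.

**Lemma 2.2** *Every cap $V$ of $\hat f_n$ satisfies*
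$$\begin{aligned}
\mathbb P_n\{(Y-\hat f_n)V\}&\le0&&\text{in (R)},\\
\mathbb P_nV&\le\textstyle\int\hat f_nV&&\text{for least squares in (D)},\\
\mathbb P_n(V/\hat f_n)&\le\textstyle\int V&&\text{for maximum likelihood in (D)},\\
\textstyle\int Ve^{-\hat f_n}&\le\mathbb P_nV&&\text{in (L)}.
\end{aligned}$$

**Proof:** The two density maximum likelihood estimators minimize $-\mathbb P_n\log f+\int f$ and $\mathbb P_nf+\int e^{-f}$, respectively, with no constraint on the total mass. Differentiate each criterion along $\hat f_n+\epsilon V$ at $\epsilon=0+$. □

## 3 The canonical Gaussian problem

### 3.1 Risk and information

In the Gaussian model on a bounded set $E$ with precision $s$, one observes
$$\mathbb Y(v)=\langle g,v\rangle+s^{-1/2}W(v),\qquad v\in L_2(E),$$
where $W$ is white noise. Let $M(s;\mathcal G,E)$ be the minimax risk over $g\in\mathcal G$ for the loss $\|T-g\|_E^2$. For a prior $\pi$, let $e_\pi(s,E)$ be the Bayes risk and $I_\pi(s,E)$ the mutual information between $g$ and $\mathbb Y$. Both risks are nonincreasing in $s$, and $M$ is subadditive over disjoint sets $E$.

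We use two standard identities:
$$M(s;\mathcal G,E)=\sup_\pi e_\pi(s,E),\qquad I_\pi(s,E)=\frac12\int_0^se_\pi(r,E)\,dr.\tag{3.1}$$
The first is the minimax theorem, valid when $\mathcal G$ is bounded in $L_2(E)$. It holds in any dominated model, hence also in those of Section 2: estimators with values in a fixed ball form a weakly compact convex set, on which each risk is convex and lower semicontinuous. The second is the identity of Guo, Shamai and Verdú (2005). It implies $e_\pi(s,E)\le2I_\pi(s,E)/s$.

A *box* is a set $B=x+rG^{-1/2}Q$, with $r>0$ and $G$ positive definite. Given an affine function $\ell$, put
$$g^B(t)=r^{-2}(g-\ell)(x+rG^{-1/2}t).$$
Since $4\beta=d\alpha$, a change of variables gives
$$s^\alpha M(s;\mathcal G,B)=|B|(\det G)^{\alpha/2}\,\tilde s^{\alpha}M(\tilde s;\mathcal G^B,Q),\qquad\tilde s=sr^4|B|.\tag{3.2}$$

For a cube $A$, let $\mathcal C(A,\Lambda)$ be the class of convex functions on its interior that are bounded in absolute value by $\Lambda$. It is compact in $L_2(A)$. On it, $L_2$ convergence is equivalent to locally uniform convergence.

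**Lemma 3.1** *There is $C=C(d)$ such that, for measurable $E\subset A$ and all priors on $\mathcal C(A,\Lambda)$,*
$$s^{-\beta}I_\pi(s,E)+s^\alpha e_\pi(s,E)\le C\big(\Lambda^2|A|^{1/2}|E|^{1/2}\big)^\beta.$$

**Proof:** By Guntuboyina and Sen (2013), the $\epsilon$-entropy of $\mathcal C(A,\Lambda)$ in $L_4(A)$ is at most $C(\Lambda|A|^{1/4}/\epsilon)^{d/2}$. By Hölder's inequality its entropy in $L_2(E)$ is at most $C(\rho/\epsilon)^{d/2}$, where $\rho=\Lambda(|A||E|)^{1/4}$. Mutual information is at most the average Kullback–Leibler divergence from any fixed law. Using the uniform mixture over an $\epsilon$-net gives
$$I_\pi(s,E)\le C(\rho/\epsilon)^{d/2}+s\epsilon^2/2.$$
Choose $s\epsilon^2=(\rho^2s)^\beta$ and apply (3.1). □

### 3.2 The constant

Let $\mathcal V$ be the class of convex functions on $\mathbb R^d$ that equal $q$ outside $Q$. They are uniformly bounded and uniformly Lipschitz on $Q$. Define
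$$\gamma_d=\sup_{s>0}s^\alpha M(s;\mathcal V,Q).\tag{3.3}$$
We usually write $\gamma$ for $\gamma_d$.

For $g\in\mathcal V$, the distributional Hessian of $g-q$ is at least $-1_Q$ times the identity. Hence adding rescaled copies of such differences to a quadratic, on non-overlapping cells, preserves convexity.

**Lemma 3.2** *We have $0<\gamma<\infty$, and $s^\alpha M(s;\mathcal V,Q)\to\gamma$ as $s\to\infty$.*

**Proof:** The class $\mathcal V$ contains the distinct functions $q$ and $\max(q,1/16)$, so $\gamma>0$. Lemma 3.1 gives $\gamma<\infty$.

Split $Q$ into $k^d$ equal cubes with centers $z$. Draw $g_z$ independently from a prior on $\mathcal V$, and form
$$q+\sum_zk^{-2}(g_z-q)(k(\cdot-z))\in\mathcal V.$$
Bayes risks add over the cubes, so $M(k^{d+4}s;\mathcal V,Q)\ge k^{-4}M(s;\mathcal V,Q)$. Let $k\to\infty$ and use monotonicity in the precision. The lower limit in question is then at least $s^\alpha M(s;\mathcal V,Q)$, for every $s$. □

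The boundary condition defining $\mathcal V$ makes lower bounds easy. We next show that it can be dropped without changing the constant. Let $\mathcal V_\delta$ be the class of convex $g$ on $Q$ with $|g-q|\le\delta$.

**Lemma 3.3** *For $\eta\in(0,1)$ and all sufficiently small $\delta$ the following holds. Let $f$ be convex on a convex neighborhood of $Q$, with $f|_Q\in\mathcal V_\delta$, and let $g\in\mathcal V_\delta$. Then there is a convex $\tilde g$ such that $\tilde g=f$ outside $Q$, $|\tilde g-f|\le4\delta$, and*
$$\tilde g=(1-\eta)g+\eta q+2\delta\quad\text{on }Q_\eta.$$

**Proof:** Take a smooth $b$ with $|b|\le1$, equal to $1$ on $Q_\eta$ and to $-1$ near $\partial Q$. For small $\delta$ the function $\eta q+2\delta b$ is convex. On $Q$ put
$$\tilde g=\max\{f,\ (1-\eta)g+\eta q+2\delta b\}.$$
The second entry is at least $q+\delta$ on $Q_\eta$, and at most $q-\delta$ near $\partial Q$. Since convexity is a local property, extension by $f$ is convex. □

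**Lemma 3.4** *For every $\epsilon>0$ there is $\delta>0$ such that $s^\alpha M(s;\mathcal V_\delta,Q)\le\gamma+\epsilon$ for all $s$.*

**Proof:** Let $\eta,\theta\in(0,1)$ and let $\pi$ be a prior on $\mathcal V$. Observations on disjoint sets are independent given $g$, so
$$I_\pi(s,Q_\eta)\le I_\pi(s,Q)\le I_\pi(s,Q_\eta)+I_\pi(s,Q\setminus Q_\eta).$$
By (3.1) and Lemma 3.1,
$$\begin{aligned}
\tfrac12\theta s\,e_\pi(s,Q_\eta)&\le I_\pi(s,Q_\eta)-I_\pi((1-\theta)s,Q_\eta)\\
&\le I_\pi(s,Q)-I_\pi((1-\theta)s,Q)+C\eta^{\beta/2}s^\beta\\
&\le\tfrac12\theta s\,e_\pi((1-\theta)s,Q)+C\eta^{\beta/2}s^\beta.
\end{aligned}$$
Therefore
$$s^\alpha M(s;\mathcal V,Q_\eta)\le(1-\theta)^{-\alpha}\gamma+2C\eta^{\beta/2}/\theta.$$

Now apply Lemma 3.3 with $f=q$. Observing $g\in\mathcal V_\delta$ on $Q_\eta$ with precision $s$ amounts to observing $\tilde g\in\mathcal V$ there with precision at least $s$. Hence
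$$M(s;\mathcal V_\delta,Q_\eta)\le(1-\eta)^{-2}M(s;\mathcal V,Q_\eta).$$
The layer $Q\setminus Q_\eta$ adds at most $C\eta^{\beta/2}s^{-\alpha}$. Choose first $\theta$, then $\eta$, then $\delta$ small. □

### 3.3 An arbitrary convex function

In the next lemma, $g_0^B$ is formed with the tangent plane of $g_0$ at the center of $B$.

**Lemma 3.5** *Let $g_0$ be convex in the interior of a cube $A$, with $\kappa=\kappa_{g_0}$ integrable, and let $\delta,\eta>0$. There are finitely many disjoint boxes $B=x+rG^{-1/2}Q\subset\operatorname{int}A$, with $r$ and the diameter of $B$ less than $\eta$, such that*
$$\int_{A\setminus\bigcup B}(1+\kappa)+\sum_B\int_B|\kappa-\kappa(x)|<\eta,$$
*and each box is of one of two types:*

*(a) $G=\nabla^2g_0(x)$ and $\sup_Q|g_0^B-q|<\delta$;*

*(b) $\kappa(x)=0$, $(\det G)^{\alpha/2}<\eta$ and $\sup_Q|g_0^B|<d$.*

**Proof:** Almost every $x$ is a Lebesgue point of $\kappa$ at which $g_0$ has a second order expansion. If the Hessian there is nonsingular, let $G$ equal it. Otherwise add to it a sufficiently small positive multiple of the identity. Then (a) or (b) holds for all small $r$, and the average of $|\kappa-\kappa(x)|$ over $B$ tends to zero with $r$. At each $x$ the boxes have a fixed shape. Vitali's covering theorem, which allows this shape to depend on $x$ (Saks, 1937, Chapter IV, §3), gives the result. □

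**Proposition 3.1** *Let $g_0\in\mathcal C(A,\Lambda)$ and $\epsilon>0$. There is an $L_2(A)$-neighborhood $\mathcal N$ of $g_0$ in $\mathcal C(A,\Lambda)$ such that*
$$\limsup_{s\to\infty}s^\alpha M(s;\mathcal N,A)\le\gamma\int_A\kappa_{g_0}+\epsilon.$$

**Proof:** We may assume that the integral is finite. Given $\eta$, take $\delta$ from Lemma 3.4 with error $\eta$, and take the boxes of Lemma 3.5. For all $g$ in a small neighborhood $\mathcal N$, we have $g^B\in\mathcal V_\delta$ on boxes of type (a) and $g^B\in\mathcal C(Q,d)$ on boxes of type (b). Subadditivity, (3.2) and Lemmas 3.1 and 3.4 give
$$s^\alpha M(s;\mathcal N,A)\le(\gamma+\eta)\Big(\int_A\kappa_{g_0}+\eta\Big)+C\eta|A|+C\big(\Lambda^2|A|^{1/2}\eta^{1/2}\big)^\beta.$$
The three terms correspond to type (a), type (b) and the uncovered set. Take $\eta$ small. □

## 4 Asymptotic upper bounds for the minimax risk

We do not appeal to asymptotic equivalence with white noise. Instead we compare mutual informations one observation at a time, which works in every dimension. Write $\operatorname{Var}_E(\pi)=\int_E\operatorname{Var}_\pi g(x)\,dx$.

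**Lemma 4.1** *If the support of $\pi$ has $L_2(E)$-diameter at most $\Delta$, then*
$$(2-e^{s\Delta^2})\,\frac s2\operatorname{Var}_E(\pi)\le I_\pi(s,E)\le\frac s2\operatorname{Var}_E(\pi).$$
*The same holds for a real parameter observed with Gaussian error of variance $1/s$.*

**Proof:** Let $r_g$ be the density of the law of $\mathbb Y$ given $g$ with respect to its marginal law. The posterior mean minus the prior mean $\bar g$ equals $\int(g-\bar g)(r_g-1)\,d\pi(g)$. By Cauchy–Schwarz and convexity of the chi-square divergence,
$$0\le\operatorname{Var}_E(\pi)-e_\pi(s,E)\le\operatorname{Var}_E(\pi)\int E(r_g-1)^2d\pi(g)\le\operatorname{Var}_E(\pi)(e^{s\Delta^2}-1).$$
Integrate, using (3.1). □

**Lemma 4.2** *Let $f_0\in\Theta_K$ and $\epsilon\in(0,1)$. The following holds for all small $\delta$ and all $n\ge n(\epsilon)$. Let $A\subset K$ be a cube of diameter at most $\delta$, and let $j$ be the value of $J_{f_0}$ at its center. Let $\pi$ be any prior on $\{f\in\Theta:\sup_K|f-f_0|\le\delta\}$. Then the Bayes risk for the loss $\|T-f\|_A^2$, based on $Z_1,\dots,Z_n$, is at most*
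$$(1+\epsilon)\,e_\pi\big((1-\epsilon)nj,\,A\big).$$

**Proof:** Let $Z^A$ equal $Z$ if $X\in A$, and a fixed symbol otherwise. Fix a small $\eta>0$. We first show that, for small $\delta$ and all the priors considered,
$$\Big|I(f;Z^A)-\frac j2\operatorname{Var}_A(\pi)\Big|\le\eta\,\frac j2\operatorname{Var}_A(\pi).\tag{4.1}$$

In (R), $I(f;Z^A)=\int_Ap(x)\,I(f(x);f(x)+\sigma\xi)\,dx$, so (4.1) follows from Lemma 4.1.

In (D) and (L), let $p_f$ be the density and $\bar p$ its prior mean. The likelihood ratios of $Z^A$ are $1+O(\delta)$. Expanding $r\log r-r+1$ at $r=1$ gives
$$I(f;Z^A)=\frac{1+O(\delta)}2\left\{\int_A\frac{\operatorname{Var}p_f(x)}{\bar p(x)}\,dx+\frac{\operatorname{Var}P_f(A)}{1-\int_A\bar p}\right\}.$$
We have $\operatorname{Var}P_f(A)\le|A|\int_A\operatorname{Var}p_f$, so the second term is negligible relative to the first. A variance is half the mean squared difference of two independent copies. Hence the first integrand is $(1+O(\delta))J_{f_0}(x)\operatorname{Var}f(x)$. This proves (4.1).

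By Lemma 4.1, after decreasing $\delta$ if necessary,
$$I_\pi((1-\eta)j,A)\le I(f;Z^A)\le I_\pi((1+2\eta)j,A).$$
These inequalities also hold conditionally on any further observations that are independent of the present one given $f$, because a posterior is again a prior on the same set. By the chain rule we may therefore replace the observations by Gaussian ones, one at a time. Precisions of independent Gaussian observations add. Thus $i_k=I(f;Z_1^A,\dots,Z_k^A)$ satisfies
$$I_\pi((1-\eta)kj,A)\le i_k\le I_\pi((1+2\eta)kj,A).\tag{4.2}$$

Let $b_k$ be the Bayes risk based on $Z_1^A,\dots,Z_k^A$. It is nonincreasing in $k$, and (4.1) applied to the posterior gives $i_{k+1}-i_k\ge(1-\eta)jb_k/2$. Put $n'=\lfloor(1-\sqrt\eta)n\rfloor$. By (4.2) and (3.1),
$$(n-n')(1-\eta)\frac j2\,b_n\le i_n-i_{n'}\le(n-n'+3\eta n)\frac j2\,e_\pi((1-\eta)n'j,A).$$
Hence $b_n\le(1+3\sqrt\eta)(1-\eta)^{-1}e_\pi((1-\eta)n'j,A)$. Take $\eta$ small in terms of $\epsilon$. □

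**Proposition 4.1** *For $f_0\in\Theta_K$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\inf_T\sup_{f\in U(f_0,\delta)}R_n(T,f)\le\gamma\Phi(f_0).$$

**Proof:** We may take $L_n=\infty$. Partition $K$ into cubes $A$ small enough for Lemma 4.2, with corresponding values $j_A$. By Lemma 2.1(ii), for small $\delta$ both Lemma 4.2 and Proposition 3.1, with error $\epsilon|A|$, apply to $U(f_0,\delta)$ on each cube. The minimax theorem then bounds the upper limit by
$$(1+\epsilon)(1-\epsilon)^{-\alpha}\sum_A\big(\sup_Aw\big)\,j_A^{-\alpha}\Big(\gamma\int_A\kappa_{f_0}+\epsilon|A|\Big).$$
Let the mesh and $\epsilon$ tend to zero. □

## 5 Asymptotic lower bounds for the minimax risk

We place independent copies of the canonical problem on cells of diameter of order $n^{-1/(d+4)}$. The construction is used again in Section 7.

**Proposition 5.1** *For $f_0\in\Theta_K$, $\delta>0$ and any estimators $T_n$,*
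$$\liminf_{n\to\infty}\sup_{f\in U(f_0,\delta)}R_n(T_n,f)\ge\gamma\Phi(f_0).$$

**Proof:** Assume $\Phi(f_0)>0$ and fix a small $\epsilon>0$. To *normalize* a function $F$ means to leave it unchanged in (R), to divide it by $\int F$ in (D), and to add $\log\int e^{-F}$ in (L).

*Reduction to quadratics.* Apply Lemma 3.5 to $f_0$ on the cubes forming $K$. On each box of type (a), apply Lemma 3.3 with $g=q$. The modified function is exactly quadratic on the box shrunk by the factor $1-\eta$. Normalize it.

For small enough parameters this gives $f_1\in U(f_0,\delta/2)$ and finitely many disjoint boxes $B=x_B+r_BG_B^{-1/2}Q\subset K$, such that $f_1$ is quadratic on $B$ with Hessian $G_B$. Writing $J_B=\sup_BJ_{f_1}$, we can also arrange that $\inf_BJ_{f_1}\ge(1-\epsilon)J_B$ and
$$\sum_B|B|\big(\inf_Bw\big)J_B^{-\alpha}(\det G_B)^{\alpha/2}\ge\Phi(f_0)-\epsilon.\tag{5.1}$$

*The prior.* By Lemma 3.2, for any sufficiently large $S$ there is a prior $\pi$ on $\mathcal V$ with $S^\alpha e_\pi(S,Q)\ge\gamma-\epsilon$. Fix $S$ and $\pi$.

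Divide each $B$ into congruent cells $\Gamma=\tau_\Gamma(Q)$, where $\tau_\Gamma(t)=x_\Gamma+hG_B^{-1/2}t$. Choose $h=h_{n,B}$ so that $r_B/h$ is an integer and $nh^4|\Gamma|J_B\to S$. Then
$$n^\alpha h^4\to S^\alpha J_B^{-\alpha}(\det G_B)^{\alpha/2}.\tag{5.2}$$
Draw $g_\Gamma$ independently from $\pi$, and let $f$ be the normalization of
$$f_1+\sum_\Gamma h^2(g_\Gamma-q)\circ\tau_\Gamma^{-1}.$$
This function is convex, and it lies in $U(f_0,\delta)$ for large $n$.

Consider the conditional expectation of
$$\int_Q\min\big\{h^{-4}(T_n-f)^2\circ\tau_\Gamma,\ L_n/(n^\alpha h^4)\big\}$$
given the draws in all cells other than $\Gamma$. Let $\rho_n$ be its minimum over all $\Gamma$ and all values of those draws. Summing over cells and using (5.1) and (5.2), we obtain
$$\liminf_n\sup_{f\in U(f_0,\delta)}R_n(T_n,f)\ge(\Phi(f_0)-\epsilon)\,S^\alpha\liminf_n\rho_n.\tag{5.3}$$

*The limit in one cell.* Take a subsequence realizing $\liminf\rho_n$, with minimizing cells and draws. We may assume that the cells lie in one box $B$ and that their centers converge to a point $x$. Put
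$$S_x=SJ_{f_1}(x)/J_B\in[(1-\epsilon)S,S].$$

Let $f_{n,g}$ be the parameter obtained when $g_\Gamma=g$, where $g$ is $q$ or a support point of $\pi$. Let $\ell_n$ be the tangent plane of $f_{n,q}$ at $x_\Gamma$, and write
$$\varphi^*=h^{-2}(\varphi-\ell_n)\circ\tau_\Gamma.$$
Changing $g$ changes the normalizing constant by $O(h^{d+2})$. Hence $f_{n,g}^*\to g$ uniformly on $Q$.

For bounded $v$ on $Q$, let $V=h^2v\circ\tau_\Gamma^{-1}$ on $\Gamma$ and $V=0$ elsewhere. With $P=P_{f_{n,q}}$, define
$$\zeta_n(v)=\begin{cases}n\sigma^{-2}\,\mathbb P_n\{(Y-f_{n,q})V\}&\text{in (R)},\\ n\,(\mathbb P_n-P)V/f_1(x)&\text{in (D)},\\ -n\,(\mathbb P_n-P)V&\text{in (L)}.\end{cases}\tag{5.4}$$
Under $P$, Lindeberg's theorem shows that the finite-dimensional laws of $\zeta_n$ converge to those of $S_x^{1/2}W$. A second order expansion gives
$$\log\frac{dP^n_{f_{n,g}}}{dP^n}=\zeta_n(g-q)-\frac{S_x}2\|g-q\|^2+o_p(1).\tag{5.5}$$
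In the density models, the cubic terms in this expansion are $O_p(nh^{d+6})$, and the quadratic term from the normalizing constant is $O(nh^{2d+4})$. Both tend to zero.

Thus the vector $(r_g)$ of likelihood ratios converges in law to that of the Gaussian model with precision $S_x$. The Bayes risk for estimating $g$ is the expectation under $P^n$ of
$$\min_T\sum_g\pi(g)\,r_g\,\|T-g\|^2,$$
a continuous nonnegative function of this vector. Its lower limit is therefore at least $e_\pi(S_x,Q)$.

Clip $T_n^*$ to a fixed interval containing the values of all $f_{n,g}^*$ on $Q$. For large $n$, its squared error is then at most the truncated loss defining $\rho_n$. Hence
$$\liminf_n\rho_n\ge e_\pi(S_x,Q)\ge e_\pi(S,Q)\ge(\gamma-\epsilon)S^{-\alpha}.$$
Insert this in (5.3) and let $\epsilon\downarrow0$. □

**Remark:** In (R), all functions used in this proof can be taken uniformly close to $f_0$ on the whole of $\Omega$.

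## 6 Local asymptotic minimax theory

Propositions 4.1 and 5.1 together give our main result.

**Theorem 6.1** *(Exact local minimax risk.) Let $d\ge1$, and let $\gamma_d\in(0,\infty)$ be defined by (3.3). In each of the models (R), (D) and (L), and for every $f_0\in\Theta_K$,*
$$\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_T\sup_{f\in U(f_0,\delta)}R_n(T,f)=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\inf_T\sup_{f\in U(f_0,\delta)}R_n(T,f)=\gamma_d\Phi(f_0).$$

The estimators in the upper bound depend on $f_0$. The next theorem removes this dependence.

**Theorem 6.2** *(An efficient estimator.) For each model, $K$ and $w$, there are estimators $T_n^\circ$ such that, for every $f_0\in\Theta_K$,*
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{f\in U(f_0,\delta)}R_n(T_n^\circ,f)=\gamma_d\Phi(f_0).$$

**Proof:** We may take $L_n=\infty$. A ball around $f_0$ contains a ball around every nearby point, so Theorem 6.1 shows that $\Phi$ is upper semicontinuous on $\Theta_K$.

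Let $F_f$ be the distribution function of $P_f$. By Lemma 2.1(ii), the metric $\|F_f-F_g\|_\infty$ induces the Hellinger topology, which is separable. Balls in this proof refer to this metric.

By Proposition 4.1, for each $k$ we can cover $\Theta_K$ by countably many open balls, with centers $g_{kj}$ and radii $r_{kj}\le1/k$, having the following property. There are estimators $T_n^{kj}$, bounded uniformly in $n$, whose maximal normalized risk on the ball of radius $2r_{kj}$ is eventually at most $\gamma\Phi(g_{kj})+1/k$.

Compute these estimators from the last $n-\lceil\sqrt n\rceil$ observations. Choose $m_n\to\infty$ so slowly that, for all $k,j\le m_n$, we have $r_{kj}\ge1/\log n$ and $|T_n^{kj}|\le\log n$, and the risk bound holds with $2/k$ in place of $1/k$.

Let $\tilde F$ be the empirical distribution function of the first $\lceil\sqrt n\rceil$ observations. Among the pairs $k,j\le m_n$ with $\|\tilde F-F_{g_{kj}}\|_\infty<r_{kj}$, select the one with largest $k$, and then smallest $j$. Let $T_n^\circ$ be the corresponding estimator, or zero if there is no such pair.

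Let $f_n\to f_0$. By the exponential inequality of Kiefer (1961), the event $\|\tilde F-F_{f_n}\|_\infty>1/\log n$ has probability $O(e^{-n^{1/3}})$. It contributes $o(1)$ to the normalized risk.

Outside this event, for any fixed $k_0$ and large $n$, a pair with $k\ge k_0$ is selected, and
$$\|F_{f_n}-F_{g_{kj}}\|_\infty<2r_{kj}\le2/k_0.$$
The two parts of the sample are independent, so the conditional risk is at most $\gamma\Phi(g_{kj})+2/k_0$. Upper semicontinuity gives $\limsup R_n(T_n^\circ,f_n)\le\gamma\Phi(f_0)$. Since the sequence $f_n$ was arbitrary, this and Theorem 6.1 prove the claim. □

**Corollary 6.1** *(Global minimax risk.) In (R), let $X$ be uniform on $\Omega=(0,1)^d$. Put $\mathcal C_\Lambda=\mathcal C([0,1]^d,\Lambda)$ and $a_d=\sup_{f\in\mathcal C_1}\int_\Omega\kappa_f$. Then $a_d<\infty$ and*
$$\lim_{n\to\infty}n^{\alpha}\inf_T\sup_{f\in\mathcal C_\Lambda}E_f\int_\Omega(T-f)^2=\gamma_d\,a_d\,\sigma^{2\alpha}\Lambda^{2\beta}.$$
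*For $d=1$ we have $a_1=12^{3/5}$, attained by $f=1+y-3y^{1/3}$ with $y=2\min(x,1-x)$.*

**Proof:** Apply Proposition 5.1 and the remark following it, with $w=1$ and $\sup|f_0|<\Lambda$. Letting $K$ exhaust $\Omega$ gives the lower bound.

Next let $E\subset\Omega$, take a prior on $\mathcal C_\Lambda$, and define $i_n$ and $b_n$ as in Lemma 4.2, with $E$ in place of $A$. The entropy argument of Lemma 3.1 gives $i_n\le C(|E|^{1/2}n)^\beta$. Lemma 4.1 at a sufficiently small precision, together with monotonicity of information, gives $i_{k+1}-i_k\ge cb_k$, where $c=c(\Lambda,\sigma)>0$. Thus $cnb_n\le i_n$, and the minimax risk on $E$ is at most $C|E|^{\beta/2}n^{-\alpha}$.

Taking $E=\Omega$ shows that $a_d<\infty$. For the upper bound, use this estimate on $\Omega\setminus K$ and use $T_n^\circ$ on $K$. Since $\mathcal C_\Lambda$ is Hellinger compact, Theorem 6.2 bounds the limiting maximal risk on $K$ by $\gamma\sup_{\mathcal C_\Lambda}\Phi$. Let $K$ exhaust $\Omega$.

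Finally let $d=1$, and let $x_0\in[0,1]$ minimize the continuous extension of $f\in\mathcal C_1$. Then $\int_0^{x_0}xf''(x)\,dx\le2$, and Hölder's inequality gives
$$\int_0^{x_0}(f'')^{2/5}\le2^{2/5}\Big(\int_0^{x_0}x^{-2/3}dx\Big)^{3/5}=2^{2/5}3^{3/5}x_0^{1/5}.$$
Add the corresponding bound on $[x_0,1]$. The sum is at most $12^{3/5}$, and the stated function gives equality. □

## 7 Inefficiency of maximum likelihood and least squares

**Theorem 7.1** *Let $d\le3$. There is $c_d>0$, depending only on $d$, such that for each of the four classical estimators, every $f_0\in\Theta_K$ and every $\delta>0$,*
$$\liminf_{n\to\infty}\sup_{f\in U(f_0,\delta)}R_n(\hat f_n,f)\ge(\gamma_d+c_d)\,\Phi(f_0).$$
*In particular, none of them is locally asymptotically minimax at any $f_0$ with $\Phi(f_0)>0$.*

The idea is as follows. An efficient estimator must be close to the posterior mean under a nearly least favorable prior. We show that the posterior mean often has a cap that correlates positively with the residuals, which Lemma 2.2 forbids for $\hat f_n$.

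### 7.1 The Gaussian problem

Let $\mathcal D_k$ be the class of functions vanishing outside $Q$ that are differences of two $k$-Lipschitz convex functions on $\mathbb R^d$. It is compact in the supremum norm, with $\epsilon$-entropy at most $C_k\epsilon^{-d/2}$ (Bronshtein, 1976). For $d\le3$ the entropy integral converges. By Dudley (1967), $W$ therefore has a version that is linear on $\bigcup_k\mathcal D_k$ and uniformly continuous on each $\mathcal D_k$. We use this version.

**Lemma 7.1** *Let $\varphi,\psi$ be convex on $\operatorname{int}Q$, and let $v$ be a cap of $\varphi$ supported in $\operatorname{int}Q_\eta$.*

*(i) If $\varphi-\ell$ is $k$-Lipschitz on $Q_\eta$ for some affine $\ell$, then $v\in\mathcal D_k$.*

*(ii) If $\epsilon=\sup_{Q_\eta}|\varphi-\psi|<\infty$, then $v'=(\varphi+v-\epsilon-\psi)_+1_{Q_\eta}$ is a cap of $\psi$, and $0\le v-v'\le2\epsilon$.*

**Proof:** (i) Extend $\varphi-\ell$ from $Q_\eta$ to a $k$-Lipschitz convex function $\tilde\varphi$ on $\mathbb R^d$. Then $\tilde\varphi+v$ is locally convex, hence convex. It agrees with $\tilde\varphi$ outside a compact set, so it is also $k$-Lipschitz.

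(ii) The inequalities are immediate. The function $\psi+v'$ is a maximum of two convex functions on $Q_\eta$, and it equals $\psi$ off the support of $v$. □

The argument for (i) also shows that $g-q\in\bigcup_k\mathcal D_k$ for $g\in\mathcal V$.

In the Gaussian model on $Q$ with $g\sim\pi$, call a random convex function $\hat g$ on $\operatorname{int}Q$ a *local fit* if it is conditionally independent of $g$ given $\mathbb Y$ and, almost surely,
$$\mathbb Y(v)\le\langle\hat g,v\rangle\qquad\text{for every cap $v$ of }\hat g.\tag{7.1}$$

**Proposition 7.1** *Let $d\le3$. There are $c,s_1>0$, depending only on $d$, with the following property. If $S\ge s_1$ and $\pi$ is a prior on $\mathcal V$ with $S^\alpha e_\pi(S,Q)\ge\gamma/2$, then every local fit at precision $S$ satisfies*
$$E\|\hat g-g\|^2\ge e_\pi(S,Q)+cS^{-\alpha}.$$

**Proof:** Let $m=E(g\mid\mathbb Y)$ and $\Delta=S^\alpha E\|\hat g-m\|^2$. The risk of $\hat g$ is $e_\pi(S,Q)+S^{-\alpha}\Delta$. We must bound $\Delta$ below, and may assume $\Delta\le1$. All constants below depend only on $d$.

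*Step 1: passage to a bounded precision.* The constant $s_1\ge1$ will be fixed in Step 2. Put $s_2=2^{d+4}s_1$, and choose an integer $k\ge1$ with $s=Sk^{-(d+4)}\in[s_1,s_2]$. Split $Q$ into $k^d$ equal cubes. Choose one of their centers $z$ uniformly, independently of everything else, and let $\mathcal F=\sigma(z,\mathbb Y,\hat g)$.

Replace each of $g,m,\hat g$ by its rescaling $t\mapsto k^2\varphi(z+t/k)$, rescale $\mathbb Y$ accordingly, and keep the same letters. Now $\mathbb Y$ is an observation of $g$ on $Q$ with precision $s$ and noise independent of $g$. The function $g$ takes finitely many values, $m=E(g\mid\mathcal F)$, (7.1) still holds, and
$$\gamma/2\le s^\alpha E\|g-m\|^2\le\gamma,\qquad s^\alpha E\|\hat g-m\|^2=\Delta.\tag{7.2}$$

Let $\ell_g$ be a supporting plane of $g$ at $0$. Put $g^\circ=g-\ell_g\ge0$ and $\lambda=\sup_Qg^\circ$. Since $Q$ lies in the convex hull of the points $\pm d\,\mathbf e_i$, where the $\mathbf e_i$ are the coordinate vectors,
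$$\lambda\le\sum_{i=1}^d\{g(d\,\mathbf e_i)+g(-d\,\mathbf e_i)-2g(0)\}.$$
Sum these nonnegative second differences over the lattice of centers, enlarged by $d$ layers on each side. The original function equals $q$ outside $Q$, so the sum telescopes to its value for $q$, which is $d^3(k+2d)^d$. Therefore
$$E\lambda\le C_0:=d^3(1+2d)^d.\tag{7.3}$$

*Step 2: the true function is often curved.* Call $\varphi$ *curved in $Q_\eta$* if some affine $\ell$ satisfies $\varphi>\ell$ on $\partial Q_\eta$ and $\varphi<\ell$ at some point of $Q_\eta$. This is an open condition in $\mathcal C(Q,\Lambda)$, and it persists when $\eta$ decreases. A function with a nonsingular Hessian at some interior point is curved in some $Q_\eta$.

The members of $\mathcal C(Q,\Lambda)$ that are curved in no $Q_\eta$ thus form a compact set, and each has $\kappa_\varphi=0$ almost everywhere. By Proposition 3.1 and (3.1), this set has a finite open cover $\mathcal N_1,\dots,\mathcal N_r$ such that, for all large $s$, every prior on any $\mathcal N_i$ has information at most $\gamma s^\beta/32$. Let
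$$\mathcal G=\mathcal C(Q,\Lambda)\setminus\bigcup_i\mathcal N_i.$$
This set is compact, so there is one $\eta$ such that all its members are curved in $Q_\eta$.

Take $\Lambda\ge1$ and define a label $N$. If $\lambda>\Lambda$, put $N=r+\lceil\lambda\rceil$. If $g^\circ\in\mathcal G$, put $N=0$. Otherwise let $N$ be the first $i$ with $g^\circ\in\mathcal N_i$. The Shannon entropy of $N$ is at most $1+EN\le r+2+C_0$.

Estimate the $L_2$ projection of $g$ on the affine functions directly from $\mathbb Y$, at a cost of $(d+1)/s$. The orthogonal component of $g$ is also that of $g^\circ$. By (3.1) and data processing, its Bayes risk is at most $(2/s)\,I(g^\circ;g^\circ+s^{-1/2}W)$. This information is at most the entropy of $N$ plus the conditional information given $N$. From (7.2) and Lemma 3.1 we get
$$\frac\gamma2\le\frac{d+1+2(r+2+C_0)}{s^\beta}+\frac\gamma{16}+C\Lambda^{2\beta}P(N=0)+C\,E(\lambda^{2\beta};\lambda>\Lambda).$$

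Since $d\le3$, we have $2\beta<1$, and the last term is at most $CC_0\Lambda^{2\beta-1}$. Fix $\Lambda$ so that this is at most $\gamma/16$. This determines the cover, $\mathcal G$ and $\eta$. Then fix $s_1$ so large that, for $s\ge s_1$, the information bounds for the $\mathcal N_i$ hold and the first term is at most $\gamma/16$. We obtain a constant $a>0$ such that
$$P(g^\circ\in\mathcal G)\ge a.\tag{7.4}$$

*Step 3: small caps of the true function.* We claim that for every $\omega>0$ there is $b>0$ such that each $\varphi\in\mathcal G$ has a cap $u$, supported in $\operatorname{int}Q_\eta$, with
$$|\{u>0\}|\le\omega,\qquad\|u\|\ge b.\tag{7.5}$$

Indeed, for an open set of slopes of $\ell$, the minimum of $\varphi-\ell$ over $Q_\eta$ is attained only in the interior. For almost every slope the minimizer is unique, because the conjugate function is differentiable almost everywhere. Choose such a slope, and a cube of volume at most $\omega$ around the minimizer, inside $\operatorname{int}Q_\eta$. Adjust the constant in $\ell$ so that $\varphi<\ell$ at the minimizer and $\varphi>\ell$ on the boundary of this cube. For all $\psi$ near $\varphi$, the function $(\ell-\psi)_+$ is then a cap of $\psi$, supported in the cube, with norm bounded below. Compactness of $\mathcal G$ proves the claim.

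Lemma 2.1(i) applied to $\hat g-\ell_g$, together with (7.2) and (7.3), bounds $E\sup_{Q_\eta}|\hat g-g|$ by a constant. Choose $C_1$ with
$$P\big(\sup_{Q_\eta}|\hat g-g|>C_1\big)\le a/20,$$
and then $\omega$ with $C_1\sqrt\omega\le\frac12s_2^{-1/2}$. If $g^\circ\in\mathcal G$, let $u_g$ be a cap of $g$ satisfying (7.5). Otherwise let $u_g=0$.

Define the residual functional
$$\nu(v)=\mathbb Y(v)-\langle\hat g,v\rangle=s^{-1/2}W(v)+\langle g-\hat g,v\rangle.$$
Suppose that $g^\circ\in\mathcal G$, that $W(u_g)\ge\|u_g\|$, and that $\sup_{Q_\eta}|\hat g-g|\le C_1$. Then
$$\nu(u_g)\ge\|u_g\|\,(s^{-1/2}-C_1\sqrt\omega)\ge b':=\tfrac12b\,s_2^{-1/2}.$$
The noise is independent of $g$, and a standard normal variable exceeds $1$ with probability greater than $3/20$. By (7.4),
$$P(\nu(u_g)\ge b')\ge a':=a/10.\tag{7.6}$$

*Step 4: a cap of the posterior mean.* Summing over the finitely many values $\varphi$ of $g$, put
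$$v=\sum_\varphi P(g=\varphi\mid\mathcal F)\,1\{\nu(u_\varphi)\ge b'\}\,u_\varphi.$$
The function $m+v$ is a convex combination of functions of the form $\varphi$ or $\varphi+u_\varphi$. Hence $v$ is a cap of $m$, supported in $\operatorname{int}Q_\eta$. Since $\nu$ is linear and $\mathcal F$-measurable,
$$\nu(v)\ge b'\,P(\nu(u_g)\ge b'\mid\mathcal F).$$
By (7.6),
$$P\big(\nu(v)\ge a'b'/2\big)\ge a'/2.\tag{7.7}$$

Let $\hat\epsilon=\sup_{Q_\eta}|\hat g-m|$, and let $v'$ be the cap of $\hat g$ given by Lemma 7.1(ii). By (7.1), $\nu(v')\le0$. Consequently
$$\nu(v)\le|W(v)-W(v')|+2\hat\epsilon\,\|g-\hat g\|,\qquad\|v-v'\|_\infty\le2\hat\epsilon.\tag{7.8}$$

Put $\bar\ell=E(\ell_g\mid\mathcal F)$, so that $0\le m-\bar\ell\le E(\lambda\mid\mathcal F)$ on $Q$. By (7.2), (7.3) and Markov's inequality, there is an event $\mathcal E$ of probability at least $1-a'/8$ on which $\|m-\bar\ell\|$, $\|\hat g-\bar\ell\|$ and $\|g-\hat g\|$ are bounded by a constant. On $\mathcal E$, both $m-\bar\ell$ and $\hat g-\bar\ell$ are $k_0$-Lipschitz on $Q_\eta$ for a constant $k_0$. Thus $v,v'\in\mathcal D_{k_0}$ there.

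By uniform continuity of $W$ on $\mathcal D_{k_0}$, we can choose a constant $\epsilon_0>0$ with the following property. Outside a further event of probability $a'/8$, the bound in (7.8) is less than $a'b'/2$ on $\mathcal E\cap\{\hat\epsilon\le\epsilon_0\}$. Comparison with (7.7) gives
$$P(\mathcal E\cap\{\hat\epsilon>\epsilon_0\})\ge a'/4.$$
On this event $\hat g-m$ is $2k_0$-Lipschitz on $Q_\eta$ and somewhere exceeds $\epsilon_0$ in absolute value. Its $L_2$ norm is therefore bounded below by a positive constant. By (7.2), so is $\Delta$. □

### 7.2 Passage to the limit

**Proof of Theorem 7.1.** Use the construction and notation of Proposition 5.1 with $T_n=\hat f_n$. Take $\epsilon$ small and $S$ large, so that $S_x\ge s_1$ and $S_x^\alpha e_\pi(S_x,Q)\ge\gamma/2$. By (5.3) it suffices to prove
$$\liminf_n\rho_n\ge e_\pi(S_x,Q)+cS_x^{-\alpha},\tag{7.9}$$
since the right side is at least $(\gamma-\epsilon+c)S^{-\alpha}$.

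We may assume that $\rho_n$ is bounded along the chosen subsequence. Let $\hat g_n=\hat f_n^*$, which is convex. By Lemma 2.1(i), its supremum norm and Lipschitz constant on each $Q_\eta$ are bounded in probability under each support point of $\pi$. By (5.5) and contiguity, the same holds under $P=P_{f_{n,q}}$.

Under $P$, the process $\zeta_n$ converges weakly to $S_x^{1/2}W$ in $\ell^\infty(\mathcal D_k)$ for every $k$. This follows from the bracketing central limit theorem (van der Vaart and Wellner, 1996, Theorem 2.11.9). Indeed, a supremum norm ball of radius $\theta$ gives a bracket whose summed second moments are $O(\theta^2)$, and the entropy integral is finite. The uncentered summands have envelope $Ch^21_\Gamma$, multiplied by $|\xi|$ in (R), which satisfies Lindeberg's condition.

Fix $\eta$ and $k$. We claim that on the event $\{\sup_{Q_{\eta/2}}|\hat g_n|\le k\}$,
$$\zeta_n(v)\le S_x\langle\hat g_n-q,v\rangle+o_p(1),\tag{7.10}$$
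uniformly over caps $v\in\mathcal D_k$ of $\hat g_n$ supported in $Q_\eta$. The corresponding $V$ is a cap of $\hat f_n$, and
$$(\hat f_n-f_{n,q})\circ\tau_\Gamma=h^2(\hat g_n-q+o(1)).$$
In the order of its four cases, Lemma 2.2 reads
$$\begin{aligned}
\zeta_n(v)&\le n\sigma^{-2}\,\mathbb P_n\{(\hat f_n-f_{n,q})V\},\\
\zeta_n(v)&\le nf_1(x)^{-1}\textstyle\int(\hat f_n-f_{n,q})V,\\
\zeta_n\big(v/(1+\psi_n)\big)&\le n\textstyle\int(\hat f_n-f_{n,q})V/\hat f_n,\\
\zeta_n(v)&\le n\textstyle\int(e^{-f_{n,q}}-e^{-\hat f_n})V,
\end{aligned}$$
where $\psi_n=\hat f_n\circ\tau_\Gamma/f_1(x)-1$.

Each right side equals $S_x\langle\hat g_n-q,v\rangle+o_p(1)$, uniformly. For the first, this is the law of large numbers over a class that is totally bounded in supremum norm, since $n|\Gamma|\to\infty$. For the others it follows from a change of variables and a first order expansion.

In the third line, $\psi_n$ is convex, and it tends to zero on $Q_\eta$ together with its Lipschitz constant. The functions $v/(1+\psi)$, with $\psi$ convex, $1$-Lipschitz and bounded by $\frac12$, again form a class with entropy $O(\theta^{-d/2})$. Asymptotic equicontinuity of $\zeta_n$ on this class lets us replace the left side by $\zeta_n(v)+o_p(1)$. This proves (7.10).

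Pass to a further subsequence and an almost sure representation. We may then assume that $\hat g_n\to\hat g$ locally uniformly, that $\zeta_n\to S_x^{1/2}W$ uniformly on each $\mathcal D_k$, and that the remainders in (7.10) tend to zero for all integer $k$ and rational $\eta$.

Let $v$ be a cap of $\hat g$. By Lemma 7.1 it is a uniform limit of caps $v_n\le v$ of $\hat g_n$, which eventually lie in one $\mathcal D_k$. Thus (7.10) gives
$$\mathbb Y(v):=\langle q,v\rangle+S_x^{-1/2}W(v)\le\langle\hat g,v\rangle.$$

By (5.5) and Le Cam's third lemma, the limit law of $(\hat g_n,\zeta_n)$ under $P_{f_{n,g}}$ has density
$$\exp\big\{S_x^{1/2}W(g-q)-\tfrac12S_x\|g-q\|^2\big\}$$
with respect to the limit law just obtained. Under this law $\mathbb Y$ is a Gaussian observation of $g$ with precision $S_x$, and (7.1) still holds almost surely. The density is a function of $\mathbb Y$ alone, so the conditional law of $\hat g$ given $\mathbb Y$ does not depend on $g$.

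Hence $\hat g$ is a local fit when $g\sim\pi$. Fatou's lemma gives $\liminf\rho_n\ge E\|\hat g-g\|^2$, and Proposition 7.1 yields (7.9). □

**Remark:** Theorem 7.1 compares maximal risks over neighborhoods. It does not decide whether the risk of the classical estimators at a fixed smooth $f_0$ lies above or below $\gamma_d\Phi(f_0)$. The restriction $d\le3$ enters through the continuity of $W$ on $\mathcal D_k$ and the inequality $2\beta<1$. For $d\ge4$, least squares over Lipschitz convex functions already misses the minimax rate (Wang, 2026); we make no claim about the classical density estimators in those dimensions.
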